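# The Power of Low-Order Independence Tests for Causal Partitioning and Discovery on Random DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal partitioning methods split the variables using a superstructure built from conditional independence (CI) tests of order one or two. We determine how much any algorithm can learn from such tests when the answers are exact and the causal graph is an Erdős–Rényi DAG with $n$ vertices and mean degree $c\ln n$. For fixed $0<c<1$, the smallest achievable number of skeleton errors is, up to factors $n^{o(1)}$, equal to $n$ at order zero, $n^{c}$ at order one, and $n^{2c-1}$ at order two. No order $o(\log n)$ improves on order two. For $c<1/2$, second-order tests recover the Markov equivalence class with high probability. For $c>1/2$, no algorithm of order $o(\log n)$ does so. For $1/2<c<1$, the superstructure has $\Omega(n^2)$ edges. First-order tests nevertheless give overlapping subproblems of size $n^{2c-1+o(1)}$, one containing each variable and its parents. This size is optimal among algorithms of order $o(\log n)$.

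## I. Introduction

The CPA method of Zhang et al. [1] runs CI tests up to a small order and keeps the pairs that were never separated. It then cuts the resulting superstructure through its adjoint graph. The recommended order is one or two, and the effect of the average degree is examined by simulation. Shah et al. [2] extend superstructure-based partitioning to many subsets.

This design raises three questions. How much is lost by stopping at order two? At what average degree do low-order tests stop being useful? Does the superstructure retain what the tests reveal?

We answer them for exact tests on the Erdős–Rényi DAG, a standard benchmark model. The table gives the optimal number of skeleton errors at mean degree $c\ln n$. The graph has about $\frac c2 n\ln n$ edges.

| Order of tests | $0<c<1/2$ | $1/2<c<1$ | $c>1$ |
|---|---|---|---|
| $0$ | $n^{1+o(1)}$ | $n^{1+o(1)}$ | $\Theta(n\log n)$ |
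| $1$ | $n^{c+o(1)}$ | $n^{c+o(1)}$ | $\Theta(n\log n)$ |
| $2\le k=o(\log n)$ | $0$ | $n^{2c-1+o(1)}$ | $\Theta(n\log n)$ |

The upper bounds take polynomial time. The lower bounds allow unlimited computation and all tests of the stated order.

The intuition for $c<1$ is as follows. Most edges can be found by comparing which sources lie above each vertex. About $n^c$ edges are shortcuts of longer directed paths, and locating them takes second-order tests. For about $n^{2c-1}$ shortcuts, the endpoints also have so many common causes that no small conditioning set reveals the edge.

**Related work.** The superstructure is a truncated form of the adjacency search in the PC algorithm [3]. Textor et al. [4] describe the DAGs consistent with given marginal independences, and the containment order below comes from that line of work. Wienöbst and Liśkiewicz [5] and Kocaoglu [6] characterize what tests of order at most $k$ logically imply. Their results do not quantify the error on a random graph. Our algorithm also accepts edges that are probable without being logically forced.

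Sondhi and Shojaie [7] show that small conditioning sets suffice on sparse random graphs for linear models in which long treks have negligible effect. We make no such decay assumption. Feigenbaum et al. [8] show that separating sets are rare in dense random DAGs. Franquesa Monés et al. [9] bound the number of tests when their order is unrestricted. Reisach et al. [10] use numbers of relatives to sort random DAGs. The birth process describing the ancestors of a vertex, and its transition at degree $\ln n$, are classical [11], [12].

## II. Preliminaries

**Def. 1 (Model).** The vertex set $V$ has a hidden order, which we identify with $1,\dots,n$ in the analysis. Each edge $i\to j$ with $i<j$ is present in $G$ independently with probability $p=c\ln n/n$, where $c>0$ is fixed. "With high probability" (w.h.p.) means with probability tending to one.

**Def. 2 (Tests).** A test of order $|Z|$ reports whether $Z$ d-separates $x$ and $y$, written $x\perp y\mid Z$. An *algorithm of order $k$* is a possibly randomized procedure that accesses $G$ only through tests of order at most $k$. Its *error* is the number of pairs whose adjacency it reports wrongly. The *superstructure* $S_k$ joins the pairs that no set of size at most $k$ separates.

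**Def. 3 (Partition).** A *family partition* assigns to each vertex $v$ a block containing $v$ and its parent set $\mathrm{Pa}(v)$. Blocks may overlap or coincide. The *width* is the size of the largest block.

In a family partition, every adjacent pair lies in a block. Every nonadjacent pair is separated by a subset of the block of one of its vertices. The partitions of [1] and the expansions of [2] are family partitions, since each vertex has a block containing all its superstructure neighbors.

Each vertex counts as its own ancestor and descendant, and as dependent on itself. Let $\mathrm{An}(v)$ be the set of ancestors of $v$, and let $\mathrm{Src}(v)$ be the set of sources (parentless vertices) among them. A set is *ancestral* if it contains all ancestors of its members. For a connected graph $F$, write $\gamma(F)=|E(F)|-|V(F)|+1$. Connectivity and cycles ignore directions.

We use three standard facts [3], [13].

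- **(D1)** The parents of $x$ separate $x$ from each of its other non-descendants.
- **(D2)** A path from $x$ to $y$ that is open given $Z$ lies in $\mathrm{An}(\{x,y\}\cup Z)$. Hence, if $W$ is ancestral, $x\in W$, $y\notin W$, and every edge from $W$ to $\mathrm{An}(\{x,y\}\cup Z)\setminus W$ has its tail in $Z$, then $x\perp y\mid Z$.
- **(D3)** Two vertices are d-connected given $Z$ exactly when some walk between them has all its colliders in $Z$ and none of its non-colliders in $Z$.

## III. Method

Write $x\preceq y$ if $\mathrm{Src}(x)\subseteq\mathrm{Src}(y)$. Write $x\prec y$ for strict containment and $x\approx y$ for equality. By Lemma 1, marginal tests determine these relations.

For distinct $x,y$, write $x\sqsubset y$ if either $x\prec y$, or $x\approx y$ and $w\perp y\mid x$ for some $w\prec x$. The second clause is an instance of the minimal-separator rule of [14]. For $k\in\{1,2\}$, define

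$$D(v)=\{x:x\preceq v\},\qquad C(v)=\{x\in D(v): xv\in S_k,\ v\not\sqsubset x\}.$$

**Alg. 1 (Partitioning).** Run all tests of order at most one. Using $k=1$, give each $v$ the block $\{v\}\cup C(v)$.

**Alg. 2 (Discovery, $k\in\{1,2\}$).** Run all tests of order at most $k$. For every $v$ and $u\in C(v)$, output the edge $uv$ if one of these rules applies.

- **R1.** $\gamma(S_k[D(v)])<k$.
- **R2.** For some $w\preceq u$, every $x\in C(v)\setminus\{u\}$ that is marginally dependent on $w$ satisfies $x\sqsubset u$.
- **R3.** $u\prec v$, and for some $z\notin\{u,v\}$ we have $u\perp x\mid z$ for all $x\in C(v)\setminus\{u,z\}$.

Next, examine each unshielded triple $a-v-b$ of the output. If R1 holds at $v$, declare a collider when $a,b\in D(v)$ and some tested separator of $a,b$ omits $v$. Otherwise, declare a collider when $a,b\in C(v)$.

Alg. 1 uses $O(n^3)$ tests. Alg. 2 uses $O(n^{k+2})$ tests and $O(n^4)$ further operations. These test counts match the bound for constructing the superstructure in [1].

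## IV. Main Results

All results refer to Defs. 1–3, and $\varepsilon>0$ is any fixed constant.

**Theorem 1 (Optimal error).** Let $0<c<1$, and let $k=0$, $k=1$, or $2\le k=o(\log n)$. Put

$$\theta=1-\min(k,2)\,(1-c).$$

1) A polynomial-time algorithm of order $\min(k,2)$ has error at most $n^{\theta+\varepsilon}$ w.h.p.
2) If $\theta>0$, every algorithm of order $k$ has error at least $n^{\theta-\varepsilon}$ w.h.p.

**Theorem 2 (Thresholds).**

1) If $c<1/2$, Alg. 2 with $k=2$ recovers the Markov equivalence class w.h.p. Every algorithm of order one fails to recover the skeleton w.h.p.
2) If $c>1/2$, every algorithm of order $o(\log n)$ fails to recover the skeleton w.h.p.
3) If $c>1$, every algorithm of order $o(\log n)$ has error $\Omega(n\log n)$ w.h.p.

**Theorem 3 (Optimal partitioning).** Let $0<c<1$ and $k=o(\log n)$.

1) Alg. 1 always returns a family partition. W.h.p. its width is at most $n^{\max(0,2c-1)+\varepsilon}$, and is $O(\log^4 n)$ if $c<1/2$.
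2) If $c>1/2$, any algorithm of order $k$ returns a family partition of width at most $n^{2c-1-\varepsilon}$ with probability tending to zero.
3) If $c>1/2$, then $S_k$ has $\Omega(n^2)$ edges w.h.p. A partition that keeps each vertex with its neighbors in $S_k$ then has width $\Omega(n)$, however many blocks it uses.

The lower bounds hold even if the algorithm is told the vertex order.

## V. Conclusion

In this model, order one gives the best partition width and order two the best error available at any order $o(\log n)$, up to factors $n^{o(1)}$. Between mean degrees $\frac12\ln n$ and $\ln n$, the superstructure discards information that would give polynomially smaller subproblems.

The results concern exact yes-or-no answers. They give no sample-size guarantee, and the lower bounds do not cover methods that use the magnitudes of test statistics or the noise distribution. Whether exact recovery is possible at $c=1/2$ is left open.

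## VI. Appendices

Appendix organization:

- Appendix VI-A: Proof of Lemma 1 (deterministic guarantees)
- Appendix VI-B: Proof of Lemma 2 (counting subgraphs)
- Appendix VI-C: Proof of Lemma 3 (structure of the random graph)
- Appendix VI-D: Proof of Lemma 4 (locating the errors)
- Appendix VI-E: Proof of Lemma 5 (partition width)
- Appendix VI-F: Proof of Lemma 6 (edges that tests cannot see)
- Appendix VI-G: Proof of Lemma 7 (counting such edges)
- Appendix VI-H: Proofs of Theorems 1–3

Put $L=\ln^2 n$. W.h.p. all degrees are at most $L$, by Chernoff's bound. W.h.p. all directed paths have at most $L$ vertices, since the expected number with $\ell$ edges is at most $n(np)^\ell/\ell!$. We use both facts throughout.

### A. Proof of Lemma 1

**Lemma 1.** For every DAG and $k\in\{1,2\}$:

1) $x\preceq y$ if and only if every vertex marginally dependent on $x$ is marginally dependent on $y$.
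2) If $x\sqsubset y$, then $y\notin\mathrm{An}(x)$. In particular, $\mathrm{Pa}(v)\subseteq C(v)$.
3) R1 holds at $v$ if and only if $\gamma(G[D(v)])<k$. In that case $S_k[D(v)]$ is the skeleton of $G[D(v)]$.
4) R3 accepts only true edges.

*Proof.* 1) Two vertices are marginally dependent exactly when they share a source. This gives one direction. For the other, apply the condition to each source of $x$.

2) The claim is clear if $x\prec y$. Otherwise, $w$ and $y$ are joined by a path without colliders. This path must contain $x$, so $x$ is an ancestor of $w$ or of $y$. Since $w\prec x$, it is an ancestor of $y$.

3) The set $D(v)$ is ancestral and connected. Suppose $\gamma(G[D(v)])<k$, and let $x,y\in D(v)$ be nonadjacent. At most $k$ paths inside $\mathrm{An}(\{x,y\})$ join them. Each has an interior non-collider, because a common child of $x,y$ is an ancestor of neither. Choose one such vertex on each path. By (D2), the chosen vertices separate $x,y$. Conversely, $S_k$ contains the skeleton, so $\gamma(G[D(v)])\le\gamma(S_k[D(v)])$.

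4) Suppose R3 accepts a non-parent $u$. Put $Z=\emptyset$ if $z$ is a descendant of $v$, and $Z=\{z\}$ otherwise. As $uv\in S_k$, some path from $u$ to $v$ is open given $Z$. By (D2) and $u\prec v$, it contains no proper descendant of $v$. It therefore ends with an edge $x\to v$, where $x\in C(v)\setminus\{u,z\}$. In both cases its segment from $u$ to $x$ is open given $z$. This contradicts R3. □

### B. Proof of Lemma 2

An edge is *primary* if its tail is the earliest parent of its head. A directed path is primary if all its edges are. Tracing primary edges backward from $x$ ends at a source, denoted $\sigma(x)$.

**Def. 4 (Frame).** A *frame* $F$ is a connected subgraph of $G$ presented as a union of directed paths. Its *size* is the number of paths. The following paths are *free*:

- single edges;
- primary paths, including single vertices;
- at most one further path whose last vertex has exactly two parents in $G$.

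The *cost* is the number of other paths. A frame is *balanced* if its cost is at most $\gamma(F)$.

**Lemma 2.** Fix $K$, $r$ and $g\ge1$, and let $p\le c\ln n/n$. W.h.p. at most $n^{1-g+cr+o(1)}$ subgraphs are frames with size at most $K$, cost at most $r$, and $\gamma\ge g$. In particular, there are none if $1-g+cr<0$.

*Proof.* Implied constants may depend on $K$ and $c$.

1) *Normalization.* Suppose the frame has a free path of the third kind, ending at $j$. Split the last edge off each primary path ending at $j$. Primary paths with the same last vertex are nested, so keep only the longest of them. There are now at most $2K$ paths, and the free paths with two or more edges end at distinct vertices.

2) *Shapes.* Mark the first, last and second-to-last vertices of each path, and all vertices of degree at least three. Every leaf is an endpoint of a path, so the number of marked vertices is $N=O(\gamma+K)$. They divide the frame into $M=N-1+\gamma$ directed segments. The last edge of each path is a segment by itself.

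The *shape* records the multigraph of segments, the segments of each path, and the kind of each path. We need only consider frames with at most $KL$ edges. For these there are $L^{O(\gamma+K)}$ shapes for each $\gamma$.

3) *First moment.* Fix a shape and one of the at most $n^N$ placements of its marked vertices. For a segment from $a$ to $b$, the sum of $p^{\#\text{edges}}$ over its possible routes is

$$p(1+p)^{b-a-1}\le p\,e^{p(b-a)}.$$

A segment that is a last edge contributes only $p$. Let $i(P)$ be the tail of the last edge of a path $P$. The spans $b-a$ of its other segments sum to less than $i(P)$. Thus the expected number of realizations, before imposing freeness, is at most

$$p^M\prod_{P\text{ with at least two edges}}e^{p\,i(P)}.\tag{1}$$

Condition on the edges of one realization being present. An edge $i\to j$ is then primary with probability at most $(1-p)^{i-1}$. Its head has exactly two parents with probability at most $(1+np)(1-p)^{j-3}$. Both bounds are at most $Le^{-pi}$ for large $n$, and these events are independent for distinct heads.

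Each free path therefore has its factor in (1) replaced by $L$. Each other factor is at most $e^{pn}\le n^c$. The expected count is at most

$$\sum_{\gamma\ge g}L^{O(\gamma+K)}\,n^{1-\gamma+cr}=n^{1-g+cr+o(1)}.$$

Markov's inequality finishes the proof. □

### C. Proof of Lemma 3

**Lemma 3.** Let $p\le c\ln n/n$ with $c<1$. There are constants $M_0,t_0$ for which the following hold w.h.p.

1) No vertex is an ancestor of $M_0$ parents of one vertex. No vertex is a descendant of $M_0$ children of one vertex.
2) Let $F\subseteq G[\mathrm{An}(v)]$ be any balanced frame containing $v$. Let $x\in D(v)\setminus\mathrm{An}(v)$ be a descendant of a vertex of $F$. By adding at most $3t_0+2$ paths, $F$ can be extended to a balanced frame that contains $x$ and has $\gamma\ge|\mathrm{Pa}(x)|-1$.

*Proof.* 1) A violation gives $M_0$ directed paths with common endpoints and distinct last edges, or distinct first edges. Their union has cost at most $M_0$ and $\gamma\ge M_0-1$. Lemma 2 excludes this when $M_0>2/(1-c)$.

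2) Put $A=\mathrm{An}(v)$ and $U=\mathrm{An}(x)\setminus A$. As $x\preceq v$, the set $U$ contains no source. Let $H$ be the connected graph formed by all edges with head in $U$, and let $B=V(H)\cap A$. The number of non-primary edges of $H$ is

$$t=|E(H)|-|U|=\sum_{y\in U}(|\mathrm{Pa}(y)|-1).$$

Hence $t\ge|\mathrm{Pa}(x)|-1$. Connectivity also gives $t\ge|B|-1$.

Trace primary edges backward until they reach $A$, starting from $x$ and from the tail of each non-primary edge of $H$. These $t+1$ paths and the $t$ non-primary edges cover $H$. Indeed, a directed path from any $y\in U$ to $x$ is primary until it reaches $x$ or the tail of a non-primary edge.

We first bound $t$. Start with the traced path ending at $x$, and a directed path from its first vertex to $v$. Repeatedly take the unused non-primary edge of $H$ with the latest head. That head is already in the frame, by the preceding argument. Add the edge, the traced path ending at its tail, and a directed path from the start of that path to $v$.

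Each step raises $\gamma$ by at least one and the cost by at most one. After $t_0$ steps, the frame has size at most $3t_0+2$, cost at most $t_0+1$, and $\gamma\ge t_0$. Lemma 2 excludes this when $t_0>(1+c)/(1-c)$. So w.h.p. $t<t_0$ for all $v,x$.

Now let $y\in F$ be an ancestor of $x$. A directed path from $y$ to $x$ leaves $A$ at some $b\in B$. Add to $F$ a directed path from $y$ through $b$ to $v$, unless it is already contained in $F$. Its ends lie in $F$, so the frame stays balanced.

Add a directed path to $v$ from each other vertex of $B$, at cost at most $|B|-1\le t$. Finally, add the $2t+1$ free paths covering $H$. They bring $|U|$ new vertices and $|E(H)|$ new edges, so $\gamma$ rises by $t$. The resulting frame has the required properties. □

### D. Proof of Lemma 4

A *$k$-knot* is a balanced frame of size at most $3t_0+12$ with $\gamma\ge k$. Applying Lemma 2 for each cost $r$, with $g=\max(k,r)$, shows that for $c<1$, w.h.p.

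$$\#\{k\text{-knots}\}\le n^{1-k(1-c)+o(1)}.\tag{2}$$

We also need a spanning tree of $G[D(v)]$. Each vertex of $\mathrm{An}(v)\setminus\{v\}$ contributes one edge to a child in $\mathrm{An}(v)$. Each vertex of $D(v)\setminus\mathrm{An}(v)$ contributes its primary incoming edge.

For a non-tree edge $e$, let $\Phi(e)$ consist of $e$ and the tree paths from its ends to $v$. Each tree path is the union of a primary path and a directed path to $v$. So $\Phi(e)$ has size at most five and cost at most two. It contains $v$ and the fundamental cycle of $e$.

**Lemma 4.** Suppose the conclusion of Lemma 3(2) holds, and run Alg. 2 with $k\in\{1,2\}$.

1) Both ends of every false output edge lie in a common $k$-knot.
2) If $v$ lies in no $k$-knot, then every edge into $v$ is output. Moreover, either R1 holds at $v$ or $C(v)$ contains no descendant of $v$.

*Proof of 1).* By Lemma 1, a false edge $uv$ must be accepted by R2, say with witness $w$. We have $u\notin\mathrm{An}(v)$. Otherwise $u$ is a proper ancestor of a parent $x$ of $v$. That parent is dependent on $w$, so $x\sqsubset u$, contradicting Lemma 1(2).

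If $v$ is a source, put $F=\{v\}$. Otherwise some parent $x$ of $v$ shares a source with $w$. Then $x\sqsubset u$, so $\sigma(x)\in\mathrm{Src}(u)$. Let $F$ consist of the primary path from $\sigma(x)$ to $x$ and the edge $x\to v$.

In both cases $F$ has cost zero and contains an ancestor of $u$. Since $uv\in S_k$, (D1) implies $|\mathrm{Pa}(u)|>k$. Lemma 3(2) now gives a $k$-knot containing $u$ and $v$.

*Proof of 2).* We may assume that R1 fails, so $\gamma(G[D(v)])\ge k$. Put $A=\mathrm{An}(v)$.

For a parent $u$ of $v$, walk backward from $u$ while the current vertex has exactly one parent. Call the final vertex $m$, and call the primary path from $m$ to $u$ the *stem*. It may be a single vertex. We establish four facts.

**(a)** *No frame in $G[D(v)]$ of cost zero and size at most seven contains both $v$ and a cycle.*

Such a frame is a knot unless $k=2$ and it has exactly one cycle. In that case it misses some fundamental cycle of $G[D(v)]$. Adding the corresponding $\Phi(e)$ gives a 2-knot.

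**(b)** *Suppose $y$ is a proper ancestor of $j$, $y\approx j$, and $j$ has at least two parents. Then $y\ne v$, $j\ne v$, and $j\ne m$.*

Suppose one of these equalities holds. When $j=m$, add the stem and $u\to v$ to the frames below, so that they contain $v$.

If $j$ has at least three parents, apply Lemma 3(2) at $y$ with $F=\{y\}$. This gives a knot containing $y$ and $j$.

Otherwise let $x,x'$ be the parents of $j$, with $x$ a descendant of $y$. Since $\sigma(x')\in\mathrm{Src}(y)$, there is a directed path from $\sigma(x')$ through $y$ and $x$ to $j$. It is free because $j$ has exactly two parents. Add the primary path from $\sigma(x')$ to $x'$ and the edge $x'\to j$. The result contradicts (a).

**(c)** *$C(v)$ contains no descendant of $v$.*

First, $v$ has at least two sources. Otherwise the primary edges form a spanning tree of $G[D(v)]$. A further edge, together with the primary paths from the source to its ends and to $v$, would contradict (a).

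Let $x\in D(v)$ be a proper descendant of $v$. Every vertex on a directed path from $v$ to $x$ has the same sources as $v$. By (b), each one after $v$ has a single parent. For $w\in\mathrm{Src}(v)$ we therefore have $w\prec v$ and, by (D2), $w\perp x\mid v$. Thus $v\sqsubset x$.

**(d)** *If $F\subseteq G[A]$ is a balanced frame of size at most seven containing $v$, then no $x\in C(v)\setminus A$ descends from a vertex of $F$.*

Otherwise Lemma 3(2) gives $|\mathrm{Pa}(x)|\le k$. By (c) and (D1), these parents separate $x$ from $v$. This contradicts $x\in C(v)$.

Now fix a parent $u$ and define a frame $Y$. It contains the stem and $u\to v$. If $m$ is a source, put $s_1=s_2=m$. Otherwise choose two parents $x_1,x_2$ of $m$ and put $s_i=\sigma(x_i)$. In that case, also include the edges $x_i\to m$ and the primary paths from $s_i$ to $x_i$.

By (a), $Y$ is a tree. In particular, if $m$ is not a source, its two branches meet only at $m$, and $s_1\ne s_2$. A *detour* is a directed path to $v$ that avoids the edge $u\to v$.

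**Case 1: some $s\in\{s_1,s_2\}$ has no detour.** We verify R2 with $w=s$. Let $x\in C(v)\setminus\{u\}$ be dependent on $s$, and hence a descendant of $s$. By (d), $x\in A$. As $s$ has no detour, $x$ is a proper ancestor of $u$. There are three possibilities.

- If $x$ is a proper ancestor of $m$, then $x\prec m\approx u$ by (b).
- If $x$ is on the stem and $m$ is not a source, then $s\prec x\approx u$ and $s\perp u\mid x$.
- If $x$ is on the stem and $m$ is a source, then $u\to v$ is the only edge from the stem to the rest of $A$. By (D2), $x\perp v\mid u$, contradicting $x\in C(v)$.

So $x\sqsubset u$, and R2 accepts $uv$.

**Case 2: both $s_1$ and $s_2$ have detours.** Adding one detour to $Y$ gives a 1-knot, so $k=2$. Adding both gives a frame $Y'$ of cost at most two. It is not a knot, so $\gamma(Y')=1$.

Every vertex of $Y'$ except $v$ has an outgoing edge in $Y'$. Hence exactly one vertex $a$ has two. Each detour must leave the corresponding path of $Y$ at $a$, so $a$ lies on the stem. Let $a\to b$ be its outgoing edge in $Y'\setminus Y$. By (a), $b\ne v$. Also, $b$ is a descendant of $m$ outside the stem, so $b\notin\mathrm{An}(u)$.

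Fix a directed path $R$ from $b$ to $v$. Let $W$ be the union of the stem and $\mathrm{An}(b)$. This set is ancestral.

For $y\in W$, let $F_y$ consist of the stem, the edges $u\to v$ and $a\to b$, and one directed path ending with $R$. Start that path at $y$ if $y\in\mathrm{An}(b)$, and at $b$ otherwise. The frame $F_y$ contains $y$, has cost at most one, and has $\gamma\ge1$. This has two consequences.

- By (d), no member of $C(v)\setminus A$ descends from $W$.
- Every edge from $W$ to $A\setminus W$ either is $u\to v$ or has tail $b$. Any other such edge $y\to y'$ is absent from $F_y$. Continuing it to $v$ and adding that path to $F_y$ would give a 2-knot.

By (D2), the set $\{u,b\}$ separates $v$ from every other vertex of $W$. So each $x\in C(v)\setminus\{u,b\}$ lies outside $W$. By (c), $v\notin\mathrm{An}(x)$. The two consequences then show that every edge from $W$ to $\mathrm{An}(x)\setminus W$ has tail $b$. Thus $u\perp x\mid b$.

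Finally, $v$ has at least two parents, so $u\prec v$ by (b). Hence R3 accepts $uv$ with $z=b$. □

### E. Proof of Lemma 5

**Lemma 5.** Let $c<1$ and $k=1$. W.h.p. $\max_v|C(v)|\le n^{\max(0,2c-1)+\varepsilon}$. If $c<1/2$, then w.h.p. $\max_v|C(v)|=O(L^2)$.

*Proof.* Put $A=\mathrm{An}(v)$ and $\gamma_v=\gamma(G[D(v)])$. The spanning tree of Appendix VI-D omits exactly $\gamma_v$ edges.

1) By (D1), a vertex of $C(v)\setminus A$ is a child of $v$ or has at least two parents. There are at most $L+\gamma_v$ such vertices.

2) Call a vertex with at least two children in $A$ a *fork*. The forks have at most $2\gamma_v$ outgoing edges in $A$. Let $Q$ be the set of their descendants in $A$. It is covered by the paths that start with one of these edges and then follow unique children. So $|Q|\le2\gamma_vL$.

Suppose $x\in A$ is neither in $Q\cup\{v\}$ nor a parent of a member of that set. Let $y$ be its unique child in $A$. Then $\mathrm{An}(y)$ contains no fork, and (D2) gives $x\perp v\mid y$. Together with 1), this proves

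$$|C(v)|=O\big(L^2(1+\gamma_v)\big).$$

3) Fix an integer $t\ge1$. For any $t$ non-tree edges, the union of their frames $\Phi(e)$ has size at most $5t$, cost at most $2t$, and $\gamma=t$. Distinct sets of edges give distinct subgraphs. By Lemma 2, w.h.p. for all $v$,

$$\binom{\gamma_v}{t}\le n^{1+t(2c-1)+o(1)}.$$

Thus $\gamma_v<t$ or $\gamma_v\le t\,n^{2c-1+1/t+o(1)}$. Taking $t$ large proves both claims. □

### F. Proof of Lemma 6

Let $H$ be a DAG respecting the vertex order.

- A pair $u<v$ is *$k$-linked* in $H$ if, for every $Z$ with $|Z|\le k$, there is a walk $u\leftarrow\cdots\leftarrow t\to\cdots\to v$ whose interior avoids $Z$. We allow $t=u$.
- The pair is *$k$-hidden* if it is $k$-linked and $u$ is an ancestor of $v$ in $H$.
- Two possible edges $a\to v$ and $a'\to v$ form a *1-couple* if $a,a'$ have a common child in $H$ that is a proper ancestor of $v$ in $H$.
- They form a *0-couple* if $a$ is the only parent of $a'$.

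Part 1 of the next lemma is closely related to the $k$-closure of [6].

**Lemma 6.** Let $G\supseteq H$ respect the vertex order.

1) If $(u,v)$ is $k$-hidden in $H$, adding $u\to v$ to $G$ changes no test of order at most $k$.
2) If $G$ contains one edge of a 1-couple of $H$, adding the other changes no test of order at most one.
3) If $G$ contains one edge of a 0-couple of $G$, adding the other changes no marginal test.

*Proof.* Adding an edge destroys no open walk. Suppose an open walk as in (D3) uses the new edge. The tail of that edge is outside $Z$. It suffices to replace each occurrence by an open walk in $G$ with the same edge directions at both ends.

1) Follow a directed path from $u$ to $v$. If its interior avoids $Z$, use it. Otherwise go to its first interior vertex in $Z$, return to $u$ along the same edges, and follow the walk supplied by $k$-linkedness. The only collider is the turning vertex, which lies in $Z$.

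2) Suppose $a\to v$ is present, and let $b$ be the common child. Follow a directed path $a'\to b\to\cdots\to v$. If its interior avoids $Z$, use it. Otherwise turn at the single vertex of $Z$, return to $b$, and finish with $b\leftarrow a\to v$.

3) Here $\mathrm{Src}(a)=\mathrm{Src}(a')$, so no source set changes. □

### G. Proof of Lemma 7

For intervals $I$ before $T$, let $G^\circ$ be $G$ with all edges from $I$ to $T$ deleted.

**Lemma 7.** Let $k=o(\log n)$. In each case there are deterministic intervals $I,T$ such that the following holds w.h.p. in $G^\circ$.

1) If $1/2<c<1$, then $\Omega(n^2)$ pairs of $I\times T$ are $k$-linked, and at least $n^{2c-\varepsilon}$ are $k$-hidden.
2) If $c>1$, then $\Omega(n^2)$ pairs of $I\times T$ are $k$-hidden.
3) If $0<c<1$, the possible edges from $I$ to $T$ include $n^{1+c-\varepsilon}$ edge-disjoint 1-couples. They also include $n^{2-\varepsilon}$ edge-disjoint 0-couples.

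*Proof.* Give vertex $i$ the position $pi/\ln n\in(0,c]$, and describe intervals by positions. A set $Q$ has *length* $p|Q|/\ln n$. We first record the birth-process estimate, in the spirit of [11].

**Growth estimate.** *Fix $0<\alpha<1$ and $\delta>0$. If $Q$ precedes $b$ and has length at least $\alpha+\delta-o(1)$, then w.h.p. $b$ has at least $n^\alpha$ proper ancestors in $G[Q\cup\{b\}]$. The symmetric statement holds for descendants.*

To see this, scan $Q$ backward. When $h$ ancestors have been found, including $b$, the next vertex joins with probability $1-(1-p)^h\ge ph/(1+ph)$. The waiting times are independent geometric variables. The time needed for $\lceil n^\alpha\rceil$ arrivals has mean at most $(\alpha+o(1))\ln n/p$ and variance $O(p^{-2})$. Chebyshev's inequality proves the estimate.

Below, $\delta>0$ is small in terms of $c$ and $\varepsilon$.

1) Use the intervals

$$J=(1-c+8\delta,\,1-c+9\delta],\qquad I=(1-c+9\delta,\,c-2\delta],$$

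$$P=(c-2\delta,\,c-\delta],\qquad T=(c-\delta,\,c].$$

Let $G'$ be $G^\circ$ without the edges from $J$ to $I$.

Fix $a\in J$ and $b\in P$. W.h.p. $a$ has $n^{1-c+6\delta}$ ancestors in $(\delta,1-c+8\delta]$. W.h.p. $b$ has $n^{c-5\delta}$ ancestors reached through $(\delta,c-2\delta]\setminus J$. These paths lie in $G'$.

If the two ancestor sets are disjoint, each vertex in $(0,\delta]$ independently has a child in both with probability $\Omega(p^2n^{1+\delta})$. There are $\Omega(n)$ such trials. So $a,b$ have a common ancestor in $G'$ with probability $1-o(1)$, uniformly in $a,b$.

Call $v\in T$ *good* if the following hold in $G'$:

- $v$ has at least $\frac\delta2\ln n$ parents in $P$;
- one of those parents has at least $n^{2c-1-12\delta}$ ancestors in $I$;
- at least half the vertices of $J$ each share an ancestor with at least half of those parents. Denote this subset by $J_v$.

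Each condition holds with probability $1-o(1)$. The first follows from Chernoff's bound and the second from the growth estimate. For the third, the edges into $v$ are independent of the earlier graph. So the expected number of pairs $a\in J$, $b\in\mathrm{Pa}(v)\cap P$ without a common ancestor is $o(|J|\ln n)$, and Markov's inequality applies. Hence w.h.p. at least half of $T$ is good.

Now expose the edges from $J$ to $I$. For good $v$ and $u\in I$, call $(u,v)$ *rich* if $u$ has at least $\frac\delta4\ln n$ parents in $J_v$. Given $G'$, each such pair is rich with probability $1-o(1)$. Apply Markov's inequality to all these pairs, and separately to those with $u$ an ancestor of $v$ in $G'$. W.h.p. there are $\Omega(n^2)$ rich pairs, including $\Omega(n^{2c-12\delta})$ ancestor pairs.

Every rich pair is $k$-linked. Given $Z$, Lemma 3(1) shows that at most $M_0k=o(\ln n)$ parents of $u$, and as many of $v$, have an ancestor in $Z$. Choose a parent $a\in J_v$ of $u$ with no ancestor in $Z$. Then choose a parent $b\in P$ of $v$ that shares an ancestor with $a$ and has none in $Z$. This gives the required walk.

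2) Assume $1+8\delta\le\min(c,3/2)$, and put $\mu=\frac12+4\delta$. Use

$$I=(0,\delta],\quad J=(\delta,2\delta],\quad P=(1+6\delta,1+7\delta],\quad T=(1+7\delta,1+8\delta].$$

W.h.p. a given $a\in J$ has $n^{1/2+\delta}$ descendants in $(2\delta,\mu]$. W.h.p. a given $b\in P$ has as many ancestors in $(\mu,1+6\delta]$. An edge joins these sets w.h.p., so $a$ is an ancestor of $b$ with probability $1-o(1)$.

Fix $u\in I$ and $v\in T$. W.h.p. $u$ has at least $\frac\delta2\ln n$ children in $J$, and $v$ has at least as many parents in $P$. By Markov's inequality, w.h.p. all but $o(\ln^2n)$ of the child–parent pairs are joined by directed paths.

Since $\mu\le3/4$, Lemma 3(1) applies to the subgraphs on $(0,\mu]$ and $(\mu,2\mu]$. Given $Z$, discard the children of $u$ with a descendant in $Z\cap(0,\mu]$. Discard also the parents of $v$ with an ancestor in $Z\cap(\mu,2\mu]$. Only $O(k)$ vertices are discarded, so a joined pair remains. It gives a directed path from $u$ to $v$ whose interior avoids $Z$.

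Thus $(u,v)$ is $k$-hidden with probability $1-o(1)$. Markov's inequality gives the claim.

3) Use $I=(0,\delta]$ and $T=(c-\delta,c]$. A given $v\in T$ has $n^{c-3\delta}$ ancestors in $(\delta,c-\delta]$ w.h.p. The edges out of $I$ are independent of this event, so w.h.p. at least half of these ancestors have at least two parents in $I$.

As degrees are at most $L$, a greedy choice gives $n^{c-3\delta}/(4L)$ disjoint pairs of such parents. Each pair gives a 1-couple into $v$. W.h.p. this holds for at least half of $T$, which proves the first count.

For the second, each vertex $i$ with $1/(2p)<i\le1/p$ has exactly one parent with probability bounded away from zero. These events are independent. So w.h.p. $I$ contains $\Omega(1/(pL))$ disjoint pairs consisting of a vertex and its only parent. Each pair gives a 0-couple into every $v\in T$. □

### H. Proofs of Theorems 1–3

*Upper bounds.* At order zero, the empty graph has error $O(n\log n)$ w.h.p.

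For $k=1,2$, each knot has $O(L)$ vertices and all degrees are at most $L$. By Lemma 4, each knot accounts for $O(L^2)$ errors. Equation (2) then proves Theorem 1(1).

If $k=2$ and $c<1/2$, there are w.h.p. no knots, so the skeleton is correct. Consider an unshielded triple $a-v-b$. It can be a collider only if $a,b\in C(v)\subseteq D(v)$.

- If R1 holds at $v$ and $a,b\in D(v)$, Lemma 1(3) gives a tested separator of $a,b$. Any separator omits $v$ exactly when the triple is a collider.
- If R1 fails, Lemma 4(2) shows that the neighbors of $v$ in $C(v)$ are exactly its parents.

So all unshielded colliders are correct. Together with the skeleton, they determine the Markov equivalence class [15]. This proves the positive part of Theorem 2(1).

Lemmas 1(2) and 5 prove Theorem 3(1).

*Lower bounds from hidden pairs.* Let $\mathcal H\subseteq I\times T$ be the set of $k$-hidden pairs of $G^\circ$. Condition on the vertex order, on $G^\circ$, on all edges outside $\mathcal H$, and on the algorithm's random choices. By Lemma 6(1), every test answer is now fixed, and so is the output.

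The pairs of $\mathcal H$ are still edges independently with probability $p$. Each is therefore reported wrongly, independently, with probability at least $p$. When $p|\mathcal H|\to\infty$, the error is at least $p|\mathcal H|/2$ w.h.p.

Lemma 7(1) now proves Theorem 1(2) for $k\ge2$, and Lemma 7(2) proves Theorem 2(3). They also prove Theorem 2(2) for $c\ne1$. For $c=1$, apply the construction of Lemma 7(1) to the positions $(0,3/4]$, with $3/4$ in place of $c$. Lemma 6 permits the remaining vertices and edges.

Under the same conditioning, blocks of size at most $n^{2c-1-\varepsilon}$ place $u$ in the block of $v$ for at most $n^{2c-\varepsilon}$ pairs $(u,v)$. By Lemma 7(1) with $\varepsilon/2$, this is less than half of $\mathcal H$. We may assume $\varepsilon<2c-1$, so w.h.p. one of the other pairs of $\mathcal H$ is an edge. This proves Theorem 3(2).

Every $k$-linked pair is adjacent in $S_k$, which proves Theorem 3(3).

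*Lower bounds from couples.* Let $k\in\{0,1\}$, and take the edge-disjoint $k$-couples of Lemma 7(3). Adding edges from $I$ to $T$ changes no parent set in $I$, so 0-couples remain 0-couples.

Condition on the vertex order, the algorithm's random choices, all edges outside the couples, and the number of edges present in each couple. By Lemma 6, the output is fixed.

We may assume $\varepsilon<\theta$. There are at least $n^{1+\theta-\varepsilon/2}$ couples, so w.h.p. at least $n^{\theta-\varepsilon/2}$ of them contain exactly one edge. In these couples, independent fair coins decide which edge is present. Each causes an error with probability at least $1/2$. Chernoff's bound proves Theorem 1(2) for $k=0,1$, and hence the negative part of Theorem 2(1). □
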